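# CHECK THE RELATIONS, ROUND THE TABLE: DIMENSION-FREE STABILITY OF SEMISIMPLE LIE ALGEBRAS IN MEAN SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a measured bracket table certify that it is close to a Lie algebra? We attach three residuals to a skew table on a Euclidean space. One tests the Jacobi identity, and two test whether the inner product is a Cartan metric of the table. We prove that the squared Frobenius distance to an exact real semisimple Lie algebra is at most an absolute constant times the sum of the squared residuals. The distance permits, and charges for, a change of dimension; the bound is false otherwise. No nearby algebra, type, anchor or norm bound is assumed. Thus a table that satisfies these relations up to small relative mean-square error is relatively close to a direct sum of simple Lie algebras, uniformly in dimension. For a totally antisymmetric table with normalized Killing form, the Jacobi residual alone suffices. The proof alternates a cut, controlled by a curvature inequality, with a quadratically convergent repair. It does not use the classification of simple Lie algebras, and it gives a polynomial algorithm in exact linear algebra.

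## 1 INTRODUCTION

Anonymous (2027) measure the Lie bracket of hidden tools from scalar experiments and compile it into an executable model. Their calibration theorem starts from a promise: the table is near $\mathfrak{sl}_q$, a separated anchor exists, and the noise is below a threshold that shrinks polynomially with $q$. They point out that a small fitted residual does not certify their promises. This raises a question that precedes calibration. If measured relations approximately satisfy the axioms of a semisimple Lie algebra, must there be an algebra to recover?

We show that there must, even when the axioms hold only on average. If the squared residuals of an $n$-dimensional table total $\varepsilon n$, then a real semisimple Lie algebra of dimension $(1\pm C\varepsilon)n$ lies within squared distance $C\varepsilon n$. An exact table has squared norm $n$, so these are relative errors, and $C$ is absolute. Besides the Jacobi identity, the residuals test the normalization of the inner product. In this sense the Cartan–Killing classification tolerates a constant fraction of error.

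Perturbation theory does not reach this regime. Some directions of the table may be arbitrarily wrong, and some directions of the algebra may be missing. We use two mechanisms. A *repair* replaces the space by its approximate derivations, which restores missing directions and squares the defect. A *cut* removes the directions where the defect is too large to be squared usefully. Removing directions damages others, so the main difficulty is to show that the damage does not cascade. We derive this from the positive Ricci curvature of compact semisimple groups, which survives as an approximate identity for the table.

## 2 Related Work

**Rigidity and calibration.** Nearby exact semisimple brackets are isomorphic (Nijenhuis & Richardson, 1967; Crainic et al., 2014). Anonymous (2027, Theorem 4.2) recover a representation from a noisy table promised to be near $\mathfrak{sl}_q$. Ioos et al. (2020) correct almost representations of a given compact Lie algebra. All of these start from an exact algebra, whose existence is our conclusion.

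**Approximate algebras.** The closest result is Kitaev's (2024) dimension-free theorem that finite-dimensional $\varepsilon$-$C^*$-algebras are near $C^*$-algebras. It assumes associativity up to $\varepsilon$ on *every* triple, in norm, and preserves dimension. Our repair resembles his use of a spectral projection followed by a projected product. Rohr (2006) gives an exact counterpart, relating the Jacobi identity for a 3-form to closure of its contractions under commutators.

**Average-case stability.** Our statement is modeled on linearity testing (Blum et al., 1993) and near-equality in Young's inequality (Fournier, 1977). Allowing the dimension to change follows Gowers & Hatami (2017). In those results the ambient group is given.

**Curvature and cuts.** We use the method of Bakry & Émery (1985). For exact compact groups, its matrix versions appear in Brannan et al. (2020), Wirth & Zhang (2020) and Bertini et al. (2022). Improving a cut by smoothing and thresholding is due to Kun (2016); Alekseev et al. (2026) prove a matrix expander decomposition. Random spectral thresholds go back to Connes (1976), and our separation of scales is a form of concentration-compactness (Lions, 1984).

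## 3 Tables and Rounding Objective

A *table* is a skew bilinear map $\mu:V\times V\to V$ on a real Euclidean space of dimension $n$. In an orthonormal basis, write

$$\mu_{ijk}=\langle\mu(e_i,e_j),e_k\rangle,\quad A_x=\mu(x,\cdot),\quad A_i=A_{e_i},$$

$$J_{ij}=[A_i,A_j]-\sum_k\mu_{ijk}A_k,\qquad \kappa_{ij}=\operatorname{tr}(A_iA_j).$$

Thus $J$ is the Jacobiator and $\kappa$ the Killing form. An unadorned norm is the Frobenius norm over all indices, and $\|\cdot\|_p$ is the Schatten norm. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups; bounds on flattenings refer to operator norm. Projections are orthogonal. The letter $C$ denotes absolute constants.

For a symmetric orthogonal $\theta$, put

$$\operatorname{def}(\mu,\theta)=\|J\|^2+\|\kappa+\theta\|^2+\sum_i\|A_i^\top+A_{\theta e_i}\|^2. \tag{1}$$

This depends on $\theta$ only through $4\operatorname{tr}(\kappa\theta)$. Its minimum, $\operatorname{def}(\mu)$, is attained at $\theta=-\operatorname{sign}\kappa$, with either sign on $\ker\kappa$.

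Call $\mu$ *exact* if $\operatorname{def}(\mu)=0$. By Cartan's criterion, this means that $\mu$ is a semisimple Lie bracket and $\langle x,y\rangle=-\kappa(x,\theta y)$ for a Cartan involution $\theta$. Every real semisimple Lie algebra has such a *Cartan metric* (Helgason, 1978). We allow the zero algebra.

To compare tables on $V$ and $V'$, embed both spaces isometrically in a common Euclidean space and extend the tables by zero. Define

$$d(\mu,\mu')^2=\inf\big\{\|\mu-\mu'\|^2+\|P_V-P_{V'}\|^2\big\}. \tag{2}$$

Gluing ambient spaces gives the triangle inequality, and $|\dim V-\dim V'|\le d(\mu,\mu')^2$.

## 4 From Approximate Relations to Exact Algebras

**Theorem 4.1 (Dimension-free rounding).** *There is an absolute constant $C$ such that every table $\mu$ has an exact table $\nu$ with*

$$d(\mu,\nu)^2\le C\operatorname{def}(\mu). \tag{3}$$

*For $0<\tau<1$, a table within distance $\tau$ of such a $\nu$ can be computed in $n^{O(1)}\log(2/\tau)$ operations, counting real arithmetic, comparisons, real powers and symmetric eigendecompositions as exact.*

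For independent standard Gaussian $x,y,z$, the mean squared failure of the Jacobi identity is $\|J\|^2$. In an exact table, each of its three terms has mean square $n$. So (3) is informative at constant relative error on random inputs.

**Corollary 4.2 (Two special cases).**

1. *Suppose the Killing form of $\mu$ is negative definite, and use $-\kappa$ as the inner product. Put $K=\max_{\|x\|=1}\|A_x\|$. Then $d(\mu,\nu)^2\le CK^2\|J\|^2$ for a compact exact $\nu$. If $\mu_{ijk}$ is totally antisymmetric, then $K=1$.*
2. *There is an absolute $c>0$ such that, if $\operatorname{def}(\mu)\le c$, some exact table $\nu$ on $V$ itself has $\|\mu-\nu\|^2\le C\operatorname{def}(\mu)$.*

**Proposition 4.3 (Sharpness).**

1. *If the flattenings of $\mu$ are at most $K\ge1$, then $\operatorname{def}(\mu)\le CK^2d(\mu,\nu)^2$ for every exact $\nu$.*
2. *There are tables of bounded defect whose distance to the exact tables of the same dimension is unbounded.*

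For tables with bounded flattenings, the explicit quantity (1) therefore determines the squared distance to the semisimple Lie algebras up to a constant factor.

## 5 Cutting and Repairing a Table

### 5.1 Reduction to three-forms

A *form* is a totally antisymmetric table together with a symmetric orthogonal $\theta$ that preserves it. Distances between forms use only embeddings that intertwine their involutions with a common ambient one.

For any table preserved by $\theta$, let $\mu^\flat$ be obtained by negating the bracket on $V_-\times V_-$, where $V_\pm$ are the eigenspaces of $\theta$. This is the bracket on $V_+\oplus iV_-$. The operation is an isometric involution and preserves $\|J\|$.

For a form, put

$$B=\sum_iA_iA_i^\top,\qquad \Phi(X)=\sum_iA_iXA_i^\top,\qquad D=\sum_{ij}J_{ij}J_{ij}^\top+(B-I)^2,\qquad F=\operatorname{tr}D.$$

The table $\mu^\flat$ has Killing form $-\theta B$, and its third residual vanishes. Hence $\operatorname{def}(\mu^\flat,\theta)=F$. Call the form *bounded* if $B\preceq2I$.

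**Lemma 5.1 (Reduction).** *For any table $\mu$ and any $\theta$, there is a bounded form $\nu$ on a $\theta$-invariant subspace $V'\subseteq V$ with*

$$F(\nu)+\|\mu-\nu^\flat\|^2+\operatorname{codim}V'\le C\operatorname{def}(\mu,\theta).$$

### 5.2 Squaring the defect

**Proposition 5.2 (Repair).** *Every bounded form $\mu$ has a form $\mu'$ with $d(\mu,\mu')^2\le C\operatorname{tr}D$ and $F(\mu')\le C\operatorname{tr}D^2$.*

**Why the error is quadratic.** When $F=0$, the restriction of $2\Phi$ to $\mathfrak{so}(V)$ is the projection onto the derivations. In general we take its spectral subspace above $1/2$, with the projected commutator as bracket. Matrix commutators satisfy the Jacobi identity exactly. The new Jacobiator is therefore a sum of inner products of two projection errors.

### 5.3 Which directions can be removed?

For a projection $Q$ commuting with $\theta$, let $\mu_P$ be the restriction of the three-form to the range of $P=I-Q$.

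**Lemma 5.3 (Compression).** *If $\mu$ is bounded, so is $\mu_P$, and*

$$d(\mu,\mu_P)^2\le7\operatorname{rank}Q,\qquad D(\mu_P)\preceq2PDP+CP\Phi(Q)P.$$

The term $P\Phi(Q)P$ is the damage caused by removal. In $\mathfrak{su}(N)$, removing half of a row and column damages the other half, so the whole row and column should go. The next result finds such a closure without knowing what a row is.

**Proposition 5.4 (Cut).** *For every $\eta>0$ there is $C_\eta$ such that every bounded form has a projection $Q$, commuting with $\theta$, with*

$$\operatorname{rank}Q\le C_\eta F,\qquad \|PDP\|^2+\|P\Phi(Q)P\|^2\le\eta F. \tag{4}$$

**Why removal does not cascade.** Compress the $A_i$ to a large neighborhood of the defect and consider the heat flow they generate. Positive curvature makes the Fisher information of a transient flow integrable in time. That is too little for its mass to disperse, so the flow must be recurrent. Recurrence gives a smooth cutoff of small energy, which the spectral gap turns into a projection.

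## 6 Iteration and Cost

*Proof of Theorem 4.1.* Lemma 5.1 gives a bounded form $\mu_0$ with $F_0\le C\operatorname{def}(\mu)$. Given a bounded form $\mu_k$, cut it, repair the compression, and apply Lemma 5.1 to the dual of the result. Call the resulting bounded form $\mu_{k+1}$. Lemma 5.3 and Propositions 5.2 and 5.4 give

$$F_{k+1}\le C\eta F_k,\qquad d(\mu_k,\mu_{k+1})^2\le C(1+C_\eta)F_k .$$

Fix an absolute $\eta\le1$ with $C\eta\le1/4$. The distances then sum to at most $C\sqrt{F_0}$.

Embed the forms successively in $\ell^2$, equipped with an involution having two infinite-dimensional eigenspaces. The tensors and their support projections are Cauchy in Frobenius norm. The limit projection has finite rank, and the limit $\mu_\infty$ is a form with $F=0$. So $\nu=\mu_\infty^\flat$ is exact and satisfies (3).

A bounded form has $F\le Cn$. Hence all dimensions stay $O(n)$, and $O(\log(2n/\tau))$ rounds suffice. Reduction and repair are explicit spectral computations. Appendix D finds the cut among $O(n)$ explicit candidates, each obtained from a bounded number of linear solves and eigendecompositions. □

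## 7 Discussion and Limitations

Closeness to a semisimple Lie algebra can be checked on the table, with a tolerance independent of the number, sizes and types of the factors. The theorem concerns the table only. It gives no sample complexity for measuring it, and it does not construct a defining representation or a state decoder. At constant relative error the algebra need not be unique, since $\mathfrak{su}(N)$ and $\mathfrak{su}(N+1)$ are relatively close.

For an indefinite Killing form, (1) is small only in a nearly Cartan inner product. The theorem applies to any proposed inner product but does not find a good one. We leave open whether the Jacobi residual alone suffices for all well-conditioned indefinite tables. Our constant comes from a compactness argument and is not explicit, and we claim no bit-complexity bound.

## PROOF GUIDE

Appendix A proves Lemmas 5.1 and 5.3. Appendix B proves the repair. Appendix C derives the curvature estimates that Appendix D uses for the cut. Appendix E proves Corollary 4.2 and Proposition 4.3.

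Every construction on a form uses only tensor contractions, linear solves and spectral calculus. It therefore respects $\theta$, which acts on matrices by conjugation. We do not repeat this.

## A REDUCTION AND COMPRESSION

### A.1 Elementary bounds

For a form, $\langle J_{ij}e_k,e_l\rangle=-\sum_{\mathrm{cyc}(i,j,k)}\sum_m\mu_{ijm}\mu_{mkl}$ is totally antisymmetric. If $B\preceq bI$, the flattenings of $\mu$ are at most $\sqrt b$. We use the following facts freely.

* Contracting a tensor with $\mu$ along one or two indices multiplies its Frobenius norm by at most $\sqrt b$. Thus $J$ and $B$ are Lipschitz on such forms.
* For any projection $Q$, the flattenings of $\sum_{m,m'}\mu_{ijm}Q_{mm'}\mu_{m'kl}$ are at most $b$. Each is a product of $Q$ and two flattenings of $\mu$, tensored with identities. So the flattenings of $J$ are at most $3b$, and $D\preceq CI$ for bounded forms.
* The map $\Phi$ is self-adjoint and completely positive, with $\Phi(I)=B$. Its norm on every Schatten class is therefore at most $b$. Antisymmetry gives
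$$\Phi(X)=\sum_{cd}X_{cd}A_cA_d^\top,\qquad \Phi(X)_{ab}=\operatorname{tr}(A_a^\top XA_b). \tag{5}$$
* For symmetric $Z$, an eigenbasis shows $\|[X,f(Z)]\|\le\operatorname{Lip}(f)\|[X,Z]\|$.

### A.2 Proof of Lemma 5.1

Put $\delta=\operatorname{def}(\mu,\theta)$ and choose a basis with $\theta e_i=\theta_ie_i$.

**Symmetrization.** Define isometric involutions on three-tensors by $(\alpha T)_{ijk}=-T_{jik}$ and $(\beta T)_{ijk}=-\theta_iT_{ikj}$. Then $\alpha\mu=\mu$ and $\|\beta\mu-\mu\|^2\le\delta$. The map $(\alpha\beta)^3$ multiplies entries by $\theta_i\theta_j\theta_k$, so $\alpha,\beta$ generate a group of order at most twelve.

The group average $\mu^\circ$ of $\mu$ is within $C\sqrt\delta$ of both $\mu$ and $\beta\mu$. It is preserved by $\theta$, and $(\mu^\circ)^\flat$ is totally antisymmetric. The operator $B^\circ$ of this form is the Gram matrix of the maps $\mu^\circ(e_i,\cdot)$.

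**Trimming.** Let $Q=\mathbf 1\{B^\circ>2\}$ and $x=\operatorname{tr}(QB^\circ)\ge2\operatorname{rank}Q$. If $Q_1$ applies $Q$ to the first slot, then

$$x-C\sqrt{\delta x}-C\delta\le\langle Q_1\mu,Q_1\beta\mu\rangle=-\operatorname{tr}(Q\kappa\theta)\le\operatorname{rank}Q+\sqrt{\delta\operatorname{rank}Q}.$$

Hence $x\le C\delta$. Restrict $(\mu^\circ)^\flat$ to $V'=\ker Q$, obtaining a bounded form $\nu$. The removed entries have squared norm at most $3x$. So $N=\mu-\nu^\flat$ has $\|N\|^2\le C\delta$.

**The new defect.** Expand $J(\mu)=J(\nu^\flat)+J_{\mathrm{mix}}+J(N)$, where $\|J_{\mathrm{mix}}\|\le C\|N\|$. Each of the three terms of $J(N)$ has trace norm at most $\|N\|^2$ in some flattening. All flattenings of $J(\nu^\flat)$ are at most $6$. Pairing the expansion with $J(\nu^\flat)$ gives

$$\|J(\nu^\flat)\|^2\le C\sqrt\delta\,\|J(\nu^\flat)\|+C\delta.$$

The same argument applies to $\kappa(\nu^\flat)+\theta$, which has operator norm at most $3$, because $\|\kappa(N)\|_1\le\|N\|^2$. Thus $F(\nu)\le C\delta$. □

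### A.3 Proof of Lemma 5.3

The removed entries have squared norm at most $3\operatorname{tr}(QB)\le6\operatorname{rank}Q$. For $x\in\operatorname{ran}P$, (5) gives $\|QA_x\|^2=\langle x,\Phi(Q)x\rangle$. Hence

$$0\preceq PBP-B(\mu_P)\preceq2P\Phi(Q)P.$$

This difference is also at most $2I$, so its square is at most $4P\Phi(Q)P$.

The tensor $J(\mu_P)$ differs from the restriction of $J$ by three contractions through $Q$. With $x$ in one slot, each has norm at most $\sqrt2\|QA_x\|$. Adding the two estimates proves the bound on $D(\mu_P)$. □

## B QUADRATIC REPAIR

Let $p\in\{2,4\}$ and $\varepsilon_p=\|D^{1/2}\|_p$, so that $\varepsilon_2^2=\operatorname{tr}D$ and $\varepsilon_4^4=\operatorname{tr}D^2$. We use Schatten interpolation (Simon, 2005): a linear map between matrix spaces with norm $O(1)$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$ has norm $O(1)$ for $\|\cdot\|_4$.

A family $(X_a)$ of tensors is identified with the linear map $c\mapsto\sum_ac_aX_a$, and its Schatten norms are those of this map. A family of skew matrices is *row-bounded* if $\sum_aX_aX_a^\top\preceq CI$. In that case $\sum_a\|[X_a,Y]\|^2\le C\|Y\|^2$. The family $(A_i)$ is row-bounded; denote its map by $\iota:V\to\mathfrak{so}(V)$, so that $\iota^\top\iota=B$.

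### B.1 Approximate derivations

For $X\in\mathfrak{so}(V)$, let $\partial X=X\cdot\mu$ be its derivation action on $\mu$. As a list of matrices, $(\partial X)_i=[X,A_i]-A_{Xe_i}$. Put

$$\mathcal DX=(\partial X,(B-I)X),\qquad M=2\Phi|_{\mathfrak{so}(V)}.$$

Expanding the actions on the three slots gives three square terms and six equal cross terms:

$$\|\partial X\|^2=3\langle X,BX\rangle-6\langle X,\Phi X\rangle .$$

Therefore $(I-M)X=\frac13\partial^\top\partial X-\frac12\big((B-I)X+X(B-I)\big)$, and

$$\|(I-M)X\|\le C\|\mathcal DX\|. \tag{6}$$

The Gram matrix of $(\partial A_i)$ is $\sum J_{ij}J_{ij}^\top$. By (5), that of $((B-I)A_i)$ is $\Phi((B-I)^2)$. Thus

$$\|\mathcal D\iota\|_p\le C\varepsilon_p. \tag{7}$$

**Lemma B.1.** *For row-bounded families $X,Y$, the family $[X,Y]=([X_a,Y_b])_{a,b}$ satisfies $\|\mathcal D[X,Y]\|_p\le C(\|\mathcal DX\|_p+\|\mathcal DY\|_p)$.*

*Proof.* We have $\partial[X_a,Y_b]=X_a\cdot\partial Y_b-Y_b\cdot\partial X_a$, and

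$$(B-I)[X_a,Y_b]=((B-I)X_a)Y_b-((B-I)Y_b)X_a.$$

It suffices to bound the linear operation taking a family $(T_b)$ to $(X_aT_b)_{a,b}$, where $X_a$ acts on one slot. Row-boundedness gives

$$\sum_{ab}\|X_aT_b\|^2\le C\sum_b\|T_b\|^2,\qquad \Big\|\sum_{ab}c_{ab}X_aT_b\Big\|^2\le C\sum_a\Big\|\sum_bc_{ab}T_b\Big\|^2 .$$

These are the bounds for $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Interpolate. □

For skew $X$, (5) gives

$$MX=-\sum_{cd}X_{cd}[A_c,A_d]=\iota\iota^\top X-\sum_{cd}X_{cd}J_{cd}. \tag{8}$$

So $\|\mathcal DM\|_p\le C\varepsilon_p$ by (7) and Lemma B.1.

Let $\Pi=\mathbf 1\{M>1/2\}$ and $W=\operatorname{ran}\Pi$, with orthonormal eigenbasis $w=(w_b)$. Then $\|\mathcal Dw\|_p\le2\|\mathcal DM\|_p\le C\varepsilon_p$. Completing $w$ to an orthonormal basis of all matrices and using (5) shows that it is row-bounded:

$$\sum_bw_bw_b^\top\preceq16\sum_b\Phi(w_b)\Phi(w_b)^\top\preceq16\sum_{cd}A_cA_d^\top A_dA_c^\top=16\,\Phi(B)\preceq64I.$$

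Since $|t-\mathbf 1\{t>1/2\}|\le2|t(1-t)|$, (6) gives $\|M-\Pi\|\le C\varepsilon_2$. With (8),

$$\|\iota\iota^\top-\Pi\|\le C\varepsilon_2. \tag{9}$$

Also, for every skew $X$,

$$\|\Pi^\perp X\|\le2\|(I-M)X\|\le C\|\mathcal DX\|. \tag{10}$$

### B.2 The projected commutator

Define a form on $W$ by $\nu(X,Y,Z)=\langle[X,Y],Z\rangle$. Row-boundedness gives $B_\nu\preceq CI$.

**Jacobiator.** Put $S_{ab}=\Pi^\perp[w_a,w_b]$. Lemma B.1 and (10) give $\|S\|_4\le C\varepsilon_4$. The matrix Jacobi identity says that $\sum_{\mathrm{cyc}(a,b,c)}\langle[w_a,w_b],[w_c,w_e]\rangle=0$. Hence the entries of $J_\nu$ are $\sum_{\mathrm{cyc}(a,b,c)}\langle S_{ab},S_{ce}\rangle$, and

$$\|J_\nu\|\le3\|S^\top S\|=3\|S\|_4^2\le C\varepsilon_4^2. \tag{11}$$

**Comparison map.** Write $\iota=\varphi+N$, with $\varphi=\Pi\iota$. By (7) and (10), $\|N\|_p\le C\varepsilon_p$. For $X\in W$, set $\mathcal EX=\varphi^\top\operatorname{ad}_X\varphi-X\in\operatorname{End}V$. Then

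$$\mathcal EX=(\iota^\top\operatorname{ad}_X\iota-X)-N^\top\operatorname{ad}_X\iota-\varphi^\top\operatorname{ad}_XN .$$

The first term sends $e_i$ to $(B-I)Xe_i+\iota^\top(\partial X)_i$, so its norm is at most $C\|\mathcal DX\|$.

Regard each other term as a map of $X$ that depends linearly on $N$. Its operator norm is at most $C\|N\|_\infty$, because $\|\operatorname{ad}_X\iota\|+\|\operatorname{ad}_X\varphi\|\le C\|X\|$. Its Frobenius norm is at most $C\|N\|$, because $\sum_b\|\operatorname{ad}_{w_b}N\|^2\le C\|N\|^2$. Interpolation gives

$$\|\mathcal E\|_p\le C\varepsilon_p. \tag{12}$$

**Distance.** The $i$th matrix of the pullback $\varphi^*\nu$ is $A_i-Ne_i+\mathcal E\varphi e_i$. Hence $\|\varphi^*\nu-\mu\|\le C\varepsilon_2$. By $\varphi^\top\varphi=B-N^\top N$ and (9),

$$\|\varphi^\top\varphi-I\|+\|\varphi\varphi^\top-\Pi\|\le C\varepsilon_2.$$

The polar part of $\varphi:V\to W$ is thus within $C\varepsilon_2$ of $\varphi$. Its kernel and cokernel have dimension at most $C\varepsilon_2^2$. Gluing $V$ and $W$ along this partial isometry gives

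$$d(\mu,\nu)\le C\varepsilon_2,\qquad\text{and consequently}\qquad\|B_\nu-I\|\le C\varepsilon_2. \tag{13}$$

**Nondegeneracy.** By (12), $\|\mathcal EX\|\le\|X\|/2$ on a subspace of codimension at most $C\varepsilon_4^4$. There

$$\|X\|/2\le\|\varphi^\top\operatorname{ad}_X\varphi\|\le2\|\Pi\operatorname{ad}_X\Pi\|=2\langle X,B_\nu X\rangle^{1/2}.$$

So $B_\nu$ has at most $C\varepsilon_4^4$ eigenvalues below $1/16$.

### B.3 Normalization

Let $g=\max(B_\nu,1/16)^{-1/6}$ and $\mu'=g^{\otimes3}\nu$. By (13), $\|g-I\|\le C\varepsilon_2$, so $d(\mu,\mu')\le C\varepsilon_2$.

The map $\nu\mapsto B_\nu$ is quadratic and orthogonally equivariant. Differentiating gives $\|[Y,B_\nu]\|\le C\|Y\cdot\nu\|$ for $Y\in\mathfrak{so}(W)$. Apply this to the matrices $A^\nu_b$ of $\nu$:

$$\sum_b\|[A_b^\nu,g]\|^2\le C\sum_b\|[A^\nu_b,B_\nu]\|^2\le C\|J_\nu\|^2.$$

Thus moving one factor $g$ from one slot of $\nu$ to another costs at most $C\|J_\nu\|$.

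In each of the three terms of $J(\mu')$, move all six factors to the output slot. In $B(\mu')$, move three factors to each free slot. Up to Frobenius error $C\|J_\nu\|$, the results are $g^6J_\nu$ and $g^3B_\nu g^3$. The latter equals $I$ except on at most $C\varepsilon_4^4$ eigenvectors, where its eigenvalues lie in $[0,1]$. With (11), this gives $F(\mu')\le C\varepsilon_4^4$ and proves Proposition 5.2. □

## C CURVATURE OF A COMPRESSED TABLE

Fix a bounded form and a projection $R$. Matrices below act on $\operatorname{ran}R$, whose identity we also write as $R$. Put

$$a_i=RA_iR,\qquad\nabla_iZ=[a_i,Z],\qquad\Delta=\sum_i\nabla_i^2 .$$

With $\Omega=\sum a_ia_i^\top\preceq2R$, we have $\Delta Z=2\sum a_iZa_i^\top-\Omega Z-Z\Omega$. This is a self-adjoint Lindblad generator. So $e^{u\Delta}$ is positive, unital and trace-preserving, and it contracts every Schatten norm.

Given an eigenbasis of a symmetric $Z$, with eigenvalues $z_x$, write $c_{xy}=\sum_i(a_i)_{xy}^2$. These weights are symmetric, $\sum_yc_{xy}\le2$, and

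$$\langle\nabla f(Z),\nabla g(Z)\rangle=\sum_{xy}c_{xy}\,(f(z_x)-f(z_y))(g(z_x)-g(z_y)). \tag{14}$$

For $\rho\succeq0$, the Fisher information is

$$\mathcal I(\rho)=\sum_{xy}c_{xy}\frac{2(\rho_x-\rho_y)^2}{\rho_x+\rho_y}\le8\operatorname{tr}\rho,\qquad 0/0=0.$$

Define skew error matrices

$$E_{ij}=[a_i,a_j]-\sum_k\mu_{ijk}a_k,$$

$$H_i=-\sum_j[a_j,E_{ji}]+\frac12\sum_{jk}\mu_{jik}E_{jk}+\frac14\sum_l(B-I)_{il}a_l, \tag{15}$$

and put $G=\sum E_{ij}E_{ij}^\top+\sum H_iH_i^\top$.

**Lemma C.1 (Gap and information decay).** *For symmetric $Z$, and for $\rho_u=e^{u\Delta}\rho$ with $\rho\succeq0$,*

$$\|\nabla Z\|^2\le8\|\Delta Z\|^2+16\big(\|[E,Z]\|^2+\|[H,Z]\|^2\big), \tag{16}$$

$$\int_0^v\mathcal I(\rho_u)\,du\le32\operatorname{tr}\rho+64\int_0^v\operatorname{tr}(G\rho_u)\,du. \tag{17}$$

*Proof.* **Bochner identity.** On lists $Y=(Y_i)$ of matrices, define

$$(\Gamma_jY)_i=\sum_k\mu_{jik}Y_k,\qquad\widetilde\nabla_j=\nabla_j-\tfrac12\Gamma_j,\qquad\widetilde\Delta=\sum_j\widetilde\nabla_j^2.$$

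Each $\widetilde\nabla_j$ is skew-adjoint. We have $\widetilde\Delta=\Delta-\sum_j\Gamma_j\nabla_j-B/4$, where $B$ acts on the list index. From $[\nabla_j,\nabla_i]=\sum_k\mu_{jik}\nabla_k+\operatorname{ad}E_{ji}$ and antisymmetry of $\mu$,

$$\Delta\nabla_iZ-\nabla_i\Delta Z=\sum_j\big(2\nabla_j[E_{ji},Z]-[[a_j,E_{ji}],Z]\big),$$

$$\sum_j(\Gamma_j\nabla_j\nabla Z)_i=-\tfrac12(B\nabla Z)_i+\tfrac12\sum_{jk}\mu_{jik}[E_{jk},Z].$$

Substituting $2\nabla_j=2\widetilde\nabla_j+\Gamma_j$ in the first line and collecting terms gives

$$\widetilde\Delta\nabla Z=\nabla\Delta Z+\tfrac14\nabla Z+2\sum_j\widetilde\nabla_j[E_{j\cdot},Z]+[H,Z]. \tag{18}$$

**Gap.** Pair (18) with $\nabla Z$:

$$\tfrac14\|\nabla Z\|^2+\|\widetilde\nabla\nabla Z\|^2\le\|\Delta Z\|^2+2\|[E,Z]\|\,\|\widetilde\nabla\nabla Z\|+\|[H,Z]\|\,\|\nabla Z\|.$$

Absorbing the two cross terms gives (16).

**Decay.** First let $\rho\succ0$. In an eigenbasis one sees that

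$$\mathcal I(\rho)=\max_{L_i=L_i^\top}\Big\{2\langle\nabla\rho,L\rangle-\operatorname{tr}\Big(\rho\sum_iL_i^2\Big)\Big\}.$$

The unique maximizer solves $\rho L_i+L_i\rho=2\nabla_i\rho$, and then $\mathcal I=\sum_i\operatorname{tr}(\rho L_i^2)$. Along the flow, therefore,

$$\mathcal I'=2\langle\nabla\Delta\rho,L\rangle-\operatorname{tr}\Big(\rho\,\Delta\sum_iL_i^2\Big).$$

Antisymmetry of $\mu$ gives the product rule $\nabla_j\sum_iY_iY_i'=\sum_i\big((\widetilde\nabla_jY)_iY_i'+Y_i(\widetilde\nabla_jY')_i\big)$. Applying it twice shows that the last trace equals $2\langle\nabla\rho,\widetilde\Delta L\rangle+2\mathcal N$, where $\mathcal N=\sum_{ij}\|(\widetilde\nabla_jL)_i\rho^{1/2}\|^2$.

For skew $X$ and symmetric $Y$, $|\langle[X,\rho],Y\rangle|\le2\|X\rho^{1/2}\|\|Y\rho^{1/2}\|$. So (18) yields

$$\mathcal I'\le-\tfrac12\mathcal I-2\mathcal N+8\|E\rho^{1/2}\|\sqrt{\mathcal N}+4\|H\rho^{1/2}\|\sqrt{\mathcal I}\le-\tfrac14\mathcal I+16\operatorname{tr}(G\rho).$$

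Integration gives (17). For singular $\rho$, apply this to $\rho+\epsilon R$ and let $\epsilon\to0$. □

## D CONSTRUCTION OF THE CUT

If $F=0$, take $Q=0$. Otherwise put

$$U=\sum_{k\ge0}4^{-k}\Phi^k(D),\qquad S_s=\mathbf 1\{U>s\}.$$

Then

$$D\preceq U\preceq CI,\quad\operatorname{tr}U\le2F,\quad\Phi(U)\preceq4U,\quad\operatorname{rank}S_s\le2F/s,\quad\Phi(S_s)\preceq4U/s. \tag{19}$$

Sections D.2 and D.3 build a candidate $Q$ from a spectral projection $R=S_r$ and three positive integers $\sigma,1/\lambda,k_0$. Say that *level $m$ succeeds* if some candidate with these integers at most $m$ satisfies (4) with $C_\eta=m$. We show that one level, depending only on $\eta$, succeeds for all bounded forms. This also justifies the search in Section 6.

Suppose not, and choose for each $m$ a form on which level $m$ fails. All objects now depend on $m$, which we suppress. We pass to subsequences freely, and $O(\cdot),o(\cdot)$ refer to $m\to\infty$.

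We use one diagonal argument twice. Let $f_m$ be uniformly bounded functions on $(0,1]$, all monotone in the same direction. Along a subsequence, $f_m(1/k)$ converges for every integer $k$, and these limits converge to some $f_*$. Then $f_m(r_m)\to f_*$ whenever $r_m\to0$ sufficiently slowly.

### D.1 Separation of scales

Apply the diagonal argument to $f_m(s)=\operatorname{tr}(US_s)/F$. Choose $r=r_m\to0$ so slowly that $f_m(r)$ and $f_m(r^2)$ both tend to $f_*$. Set $R=S_r$. Then

$$\lim_{s\to0}\limsup_m\frac{\operatorname{tr}(U(R-S_s))}F=0, \tag{20}$$

$$\frac{\operatorname{tr}(U^2R^\perp)}r\le\operatorname{tr}(U(S_{r^2}-S_r))+2rF=o(F). \tag{21}$$

Put $\ell(s,t)^2=\sum_i\|(R-S_t)a_iS_s\|^2$. By (19), this is at most $(4/s)\operatorname{tr}(U(R-S_t))$. Hence

$$\lim_{t\to0}\limsup_m\ell(s,t)^2/F=0\qquad\text{for each }s>0. \tag{22}$$

Let $x=(x_{ji})$ be a block matrix of operator norm at most $C$, and put $y_i=\sum_ja_jx_{ji}$. Splitting the identity between $a_j$ and $x_{ji}$ gives

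$$\|S_sy\|\le C\big(\|S_tx\|+\ell(s,t)\big),\qquad\|(R-S_t)y\|\le C\big(\|(R-S_s)x\|+\ell(s,t)\big). \tag{23}$$

Here the projections multiply every block on the left.

Call a sequence $X$ of symmetric matrices on $\operatorname{ran}R$ *tight* if

$$\|X\|_\infty=O(1),\qquad\|X\|_1=O(F),\qquad\lim_{s\to0}\limsup_m\|(R-S_s)X\|_1/F=0.$$

Such an $X$ is approximated by $S_sXS_s$ in the seminorm $\limsup_m\|\cdot\|_1/F$. For $X\succeq0$, Cauchy–Schwarz shows that the last condition can be tested on $\operatorname{tr}((R-S_s)X)$. Thus $UR$ is tight, and a positive sequence dominated by a tight one is tight.

Split the error as $E=E'+E''$, where

$$E'_{ij}=RJ_{ij}R,\qquad E''_{ij}=RA_jR^\perp A_iR-RA_iR^\perp A_jR.$$

Let $H''$ consist of the first two sums in (15), with $E''$ in place of $E$, and let $H'=H-H''$. Define $G'$ and $G''$ from these as $G$ was defined. Then $G\preceq2G'+2G''$.

**Lemma D.1 (Localization).**

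1. *The maps $\Delta$, $e^{u\Delta}$, $\int_0^ve^{u\Delta}du$ and $(\lambda-\Delta)^{-1}$, with fixed positive parameters, preserve tightness.*
2. *$G'$ is tight, with $G'\preceq CR$ and $\operatorname{tr}G'\le CF$.*
3. *For tight $X$, both $\operatorname{tr}(G''X)$ and $\|R^\perp\Phi(X)R^\perp\|^2$ are $o(F)$.*

*Proof.* (1) The map $\Delta$ is bounded in trace and operator norm, so we may assume $X=S_sXS_s$ and $\|X\|_\infty\le1$. For $t<s$,

$$\Big\|(R-S_t)\sum_ia_iXa_i^\top\Big\|_1\le C\ell(s,t)\sqrt{F/s},\qquad(R-S_t)X\Omega=0.$$

For $\Omega X=\sum_ja_j(a_j^\top X)$, (23) gives $\|(R-S_{t'})\Omega X\|\le C(\ell(s,t)+\ell(t,t'))$. This matrix has rank at most $2F/s$, so its trace norm is at most $\sqrt{2F/s}$ times that bound. Use (22), letting $t'\to0$ and then $t\to0$. The other three maps follow from the exponential series and from $(\lambda-\Delta)^{-1}=\int_0^\infty e^{-\lambda u}e^{u\Delta}du$, both of which converge uniformly in $m$.

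(2) By Section A.1, all flattenings of $E'$ and $E''$ are at most $C$. For any projection $T$ and either family $E^\bullet$,

$$\sum_i\Big\|T\sum_jE^\bullet_{ji}a_j\Big\|^2+\sum_i\Big\|T\sum_{jk}\mu_{jik}E^\bullet_{jk}\Big\|^2\le C\|TE^\bullet\|^2. \tag{24}$$

The remaining term $(\sum_ja_jE_{ji}^\bullet)_i$ is a block row of operator norm at most $C$ and Frobenius norm at most $C\|E^\bullet\|$. It obeys (23). Also,

$$\sum E'_{ij}E_{ij}'^\top\preceq UR.$$

For $b_i=\sum_l(B-I)_{il}a_l$, (5) and (19) give $\sum b_ib_i^\top\preceq R\Phi((B-I)^2)R\preceq4UR$. These bounds give $G',G''\preceq CR$ and $\operatorname{tr}G'\le CF$. With (20), (22) and the second part of (23), they show that $G'$ is tight.

(3) For fixed $s$, (19) and (21) give

$$\|S_sE''\|^2\le4\operatorname{tr}\big(\Phi(S_s)R^\perp\Phi(R)R^\perp\big)\le\frac{64}{sr}\operatorname{tr}(U^2R^\perp)=o(F).$$

By (22), (24) and the first part of (23), $\|S_sH''\|^2=o(F)$ too. So $\operatorname{tr}(G''S_s)=o(F)$. Moreover, $R^\perp\Phi(S_s)R^\perp$ has operator norm at most $4r/s$ and trace at most $4F/s$. Both claims follow by approximating $X$ with $S_sXS_s$. □

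### D.2 A smooth cutoff

For a fixed integer $\sigma\ge1$, define

$$\Xi=(UR+G')/\sigma,\qquad Y_\lambda=(\lambda-\Delta)^{-1}\Xi,\qquad T_\lambda=(R+Y_\lambda)^{-1},\qquad X_\lambda=R-T_\lambda.$$

**Lemma D.2 (Recurrence).** *For fixed $\lambda>0$, $X_\lambda$ is tight, $0\preceq X_\lambda\preceq R$, and $\|\nabla X_\lambda\|^2\le CF/\sigma$. Along a subsequence,*

$$\lim_{\lambda\to0}\limsup_m\operatorname{tr}(\Xi T_\lambda)/F=0.$$

*Proof.* Tightness follows from $0\preceq X_\lambda\preceq Y_\lambda$ and Lemma D.1. The function $y/(1+y)$ is increasing and 1-Lipschitz, so (14) gives

$$\|\nabla X_\lambda\|^2\le\langle\nabla Y_\lambda,\nabla X_\lambda\rangle=\langle\Xi-\lambda Y_\lambda,X_\lambda\rangle\le\operatorname{tr}\Xi.$$

The matrix $T_\lambda$ increases with $\lambda$. Apply the diagonal argument to $f_m(\lambda)=\operatorname{tr}(\Xi T_\lambda)/F$, obtaining $\lambda_m\to0$ with $f_m(\lambda_m)\to f_*$. Write $T,X,Y$ for the matrices at $\lambda_m$, and put $\rho=T\Xi T$. Since $(\operatorname{tr}\Xi T)^2\le\operatorname{tr}\Xi\cdot\operatorname{tr}\rho$, it suffices to prove $\operatorname{tr}\rho=o(F)$.

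**The sequence $\rho$ is tight.** For fixed $\lambda$, each term in the expansion of $T_\lambda\Xi T_\lambda=(R-X_\lambda)\Xi(R-X_\lambda)$ begins with a tight factor. So this sequence is tight. For large $m$ we have $0\preceq T_\lambda-T\preceq R$, whence

$$\|\rho-T_\lambda\Xi T_\lambda\|_1\le2\big(\operatorname{tr}\Xi\cdot\operatorname{tr}(\Xi(T_\lambda-T))\big)^{1/2}.$$

After division by $F$, this tends to zero as $m\to\infty$ and then $\lambda\to0$.

**Its potential is bounded.** Differentiating the inverse twice gives

$$\Delta T=-T(\Delta Y)T+2\sum_iT(\nabla_iY)T(\nabla_iY)T\succeq T(\Xi-\lambda_mY)T.$$

Since $TYT\preceq X$, we get $(\lambda_m-\Delta)X\succeq\rho$. Thus $(\lambda_m-\Delta)^{-1}\rho\preceq R$. For every fixed $v$ and all large $m$, it follows that

$$\int_0^v\rho_u\,du\preceq2R. \tag{25}$$

This has two consequences. First, $\|\rho_u\|$ decreases, so

$$v\|\rho_v\|^2\le\int_0^v\langle\rho,\rho_{2u}\rangle\,du\le\operatorname{tr}\rho. \tag{26}$$

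Second, the left side of (25) is tight. By (17) and Lemma D.1,

$$\int_0^v\mathcal I(\rho_u)\,du\le32\operatorname{tr}\rho+256\operatorname{tr}G'+o(F)\le CF+o(F).$$

Pass to a subsequence on which $F^{-1}\int_0^v\mathcal I(\rho_u)du$ converges for every integer $v$, and call the limit $i(v)$. It is increasing and bounded in $v$.

**Its mass cannot disperse.** For $h>0$, put $\phi(x)=x-h\log(1+x/h)\le x^2/(2h)$. By (14), with the eigenvalues of $\rho_u$,

$$-\frac d{du}\operatorname{tr}\phi(\rho_u)=\sum_{xy}c_{xy}\frac{h(\rho_x-\rho_y)^2}{(\rho_x+h)(\rho_y+h)}\le\mathcal I(\rho_u).$$

For integers $u<v$, trace preservation and (26) now give

$$\operatorname{tr}\rho\le\frac{\operatorname{tr}\rho}{2hv}+\int_u^v\mathcal I(\rho_{u'})\,du'+h\operatorname{tr}\log(R+\rho_u/h). \tag{27}$$

Pinching by $S_s$ increases the trace of a concave function. So the last term is at most

$$(2F/s)\,h\log(1+C/h)+\operatorname{tr}((R-S_s)\rho_u).$$

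Divide (27) by $F$, and let $m\to\infty$, $v\to\infty$, $h\to0$ and $s\to0$, in that order. Since $\rho_u$ is tight, we obtain $\limsup_m\operatorname{tr}\rho/F\le i(\infty)-i(u)$. Let $u\to\infty$. □

### D.3 Rounding the cutoff

Fix $0<\delta<1$. Lemma D.2 supplies fixed integers $\sigma$ and $1/\lambda$ such that $X=X_\lambda$ is tight and, for large $m$,

$$\|\nabla X\|^2\le\delta^2F,\qquad\operatorname{tr}\big((UR+G')(R-X)\big)\le\delta F. \tag{28}$$

Put $\gamma_k=\frac12-2^{-k-2}$. Let $\mathcal P_k$ be the set of projections $Q$ with

$$\mathbf 1\{X>1-\gamma_k\}\preceq Q\preceq\mathbf 1\{X>\gamma_k\}.$$

Every such $Q$ satisfies

$$Q\preceq4X,\qquad R-Q\preceq4(R-X). \tag{29}$$

**Lemma D.3 (Improving a cut).** *For large $m$, every $Q\in\mathcal P_{k+1}$ yields $Q'\in\mathcal P_k$ with $\|\nabla Q'\|^2\le\frac18\|\nabla Q\|^2+C4^k\delta F$.*

*Proof.* **Smooth.** Let $\Lambda\ge1$ be a constant chosen below. Put $\mathcal G=(1-\Lambda\Delta)^{-1}$ and $Z=\mathcal GQ$, so that $0\preceq Z\preceq R$. Commute the primed errors with $R-Z$ and the doubly primed errors with $Z$. This gives

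$$\|[E,Z]\|^2+\|[H,Z]\|^2\le8\operatorname{tr}(G'(R-Z))+8\operatorname{tr}(G''Z).$$

By (29), $Z\preceq4\mathcal GX$. So the second trace is $o(F)$, uniformly in $Q$, by Lemma D.1.

Also $R-Z\preceq4(R-\mathcal GX)$, and the spectral theorem gives $\|\mathcal GX-X\|\le\sqrt\Lambda\|\nabla X\|$. By (28) and $\|G'\|^2\le CF$, the whole expression is at most $e=C\sqrt\Lambda\,\delta F$ for large $m$.

Write $b=\|\nabla Q\|$, $z=\|Z-Q\|$ and $g=\|\nabla Z\|$. From $Z-Q=\Lambda\Delta Z$ and (16),

$$z^2\le\Lambda gb,\qquad g\le3z/\Lambda+4\sqrt e.$$

Therefore $z\le4b+\Lambda\sqrt e$ and $g\le12b/\Lambda+7\sqrt e$.

**Restore the constraints.** Let $\psi$ be piecewise linear, equal to one on $[\gamma_{k+1},1-\gamma_{k+1}]$ and zero outside $(\gamma_k,1-\gamma_k)$. Put $\chi(x)=(1-\psi(x)^2)\mathbf 1\{x>1/2\}$. Since $Q\in\mathcal P_{k+1}$, we have $Q=\chi(X)+\psi(X)Q\psi(X)$. Define

$$\widehat Z=\chi(X)+\psi(X)Z\psi(X).$$

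Then $\|\widehat Z-Q\|\le z$ and $\hat g:=\|\nabla\widehat Z\|\le g+2^{k+5}\delta\sqrt F$. For every $t\in(1/3,2/3)$, the projection $\mathbf 1\{\widehat Z>t\}$ lies in $\mathcal P_k$.

**Threshold.** Average $\|\nabla\mathbf 1\{\widehat Z>t\}\|^2$ over these $t$, using (14). Pairs of eigenvalues at distance at least $1/6$ contribute at most $36\hat g^2$. Any other contributing pair lies in $[1/6,5/6]$, and it is separated with probability at most three times its distance.

A unit eigenvector $\xi$ with eigenvalue in $[1/6,5/6]$ has $\|(\widehat Z-Q)\xi\|\ge1/6$. So there are at most $36z^2$ such eigenvalues. By Cauchy–Schwarz, their pairs contribute at most $Cz\hat g$. The best threshold thus gives

$$\|\nabla Q'\|^2\le C\hat g(\hat g+z)\le Cb^2/\Lambda+C\Lambda(e+4^k\delta^2F),$$

with $C$ independent of $\Lambda$. Take $\Lambda=8C$. □

### D.4 Completion of the proof

Start from $\mathbf 1\{X>1/2\}\in\mathcal P_{k_0}$. Its squared gradient is at most four times its rank, hence at most $8\operatorname{tr}X=O(F)$. Apply Lemma D.3 $k_0$ times. For a sufficiently large fixed $k_0$, the resulting $Q\in\mathcal P_0$ satisfies

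$$2\operatorname{tr}\big((R-Q)\Phi(Q)\big)=\|\nabla Q\|^2\le C\delta F,\qquad\operatorname{rank}Q\le4\operatorname{tr}X=O(F).$$

Write $P=P_1+R^\perp$, with $P_1=R-Q$. For $Z\succeq0$, the triangle inequality applied to $Z^{1/2}PZ^{1/2}$ gives

$$\|PZP\|\le\|P_1ZP_1\|+\|R^\perp ZR^\perp\|.$$

By (19), (28), (29) and Lemma D.1, the four resulting terms obey

$$\|P_1DP_1\|^2\le C\operatorname{tr}(UP_1)\le C\delta F,\qquad\|R^\perp DR^\perp\|^2\le2rF=o(F),$$

$$\|P_1\Phi(Q)P_1\|^2\le2\operatorname{tr}(P_1\Phi(Q))\le C\delta F,\qquad\|R^\perp\Phi(Q)R^\perp\|^2\le16\|R^\perp\Phi(X)R^\perp\|^2=o(F).$$

These constants are absolute. Choose $\delta$ to be a small multiple of $\eta$. The integers $\sigma,1/\lambda,k_0$ are fixed, and $\operatorname{rank}Q/F$ is bounded. So level $m$ succeeds for all large $m$ in our subsequence. This contradiction proves Proposition 5.4. □

## E SPECIAL CASES AND SHARPNESS

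*Proof of Corollary 4.2.* (1) Cyclicity of the trace gives

$$\kappa(A_ie_j,e_k)+\kappa(e_j,A_ie_k)=-\operatorname{tr}(J_{ij}A_k)-\operatorname{tr}(A_jJ_{ik}).$$

With $\kappa=-I$, this yields $\operatorname{def}(\mu,I)\le(1+4K^2)\|J\|^2$. The construction keeps the involution equal to the identity, so its limit is compact. If every $A_x$ is skew, then $\|A_x\|^2=-\kappa(x,x)$ and $K=1$.

(2) If $d(\mu,\nu)<1$, the dimensions agree. Transport $\nu$ to $V$ by the polar part of the projection between the two spaces. This map differs from the inclusion by at most $Cd(\mu,\nu)$, and exact tables have flattenings at most one. □

*Proof of Proposition 4.3.* (1) Fix embeddings, and let $d^2$ be the sum in (2). The Jacobiators and the Killing forms of $\mu$ and $\nu$ differ by at most $CKd$. At the optimal $\theta$, the second residual is $\||\kappa|-P_V\|$. It is at most $CKd$, since the absolute value is Frobenius-Lipschitz on symmetric matrices.

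The minimum of the third term in (1) is $2\|\mu\|^2-2\operatorname{tr}|\kappa|$, which is unchanged by extension by zero. Testing it with an extension of the involution of $\nu$ bounds it by $4d^2$.

(2) Restrict the form of $\mathfrak g=\mathfrak{su}(N)$ to a hyperplane. By Lemma 5.3, the result has bounded defect and bounded distance from $\mathfrak g$. Fix $b$, and suppose that an exact $\nu$ on a space $V'$ of dimension $N^2-2$ has $d(\nu,\mathfrak g)<b$. We show that this fails for most $N$.

The projection $T$ onto an ideal of $\nu$ commutes with the adjoint maps of $\nu$, because their span is closed under transposition. So $Z=P_{\mathfrak g}TP_{\mathfrak g}$ satisfies $\|\nabla Z\|\le2b$ on $\mathfrak g$, and $\|Z-T\|\le2b$.

By (16), the nonzero eigenvalues of $-\Delta$ on symmetric matrices over $\mathfrak g$ are at least $1/8$. By irreducibility, the kernel consists of scalars. Hence $T$ is within $9b$ of a multiple of $P_{V'}$. Its rank or corank is therefore at most $324b^2$.

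This holds for every ideal. So, for large $N$, one simple ideal has dimension $N^2-c$ with $2\le c\le2+324b^2$. A large real simple Lie algebra has dimension $k^2-1$, $k(k-1)/2$, or twice one of these (Helgason, 1978).

For fixed $c\ge2$, the equations $N^2-c=k^2-1$ and $N^2-c=k(k-1)$ have finitely many solutions. The other two force $N/\sqrt2$ or $N\sqrt2+\frac12$ to lie within $O(1/N)$ of an integer. By equidistribution, these $N$ have density zero. Since $b$ was arbitrary, the distance is unbounded. □
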